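\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title{Lipschitzian Regularity of Abnormal Minimizers
in Nonlinear Optimal Control:\\
H\"older Calmness and Typical End Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Lagrange problem with nonlinear dynamics, Torres proved that
coercivity and growth conditions of Tonelli--Morrey type make every
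optimal control bounded, unless it is abnormal. We extend this theorem
in two ways. First, if the derivative of the dynamics in time and state
is $\beta$-H\"older relative to the size of the velocity, an optimal
control is bounded whenever the problem is calm there, of order
$1/(1+\beta)$, with respect to the end point. The case $\beta=0$
contains Torres's theorem, and the case $\beta=1$ covers some strictly
abnormal minimizers. The exponent is optimal, for $\beta=1$ even among
$C^\infty$ problems. Below it, under coercivity of power type, we find
the optimal exponent of integrability of the velocity. Second, with no
assumption of calmness or normality, we show that the end points of
non-Lipschitzian minimizers form an empty set in dimension one and a
null set in dimension two. In any dimension they give a meagre subset
of the graph of the value function, if that function is lower
semicontinuous. From dimension three on, they can fill almost all of an
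open set. Convexity is not assumed.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

The Lagrange problem of optimal control asks for the minimum of
$\int_a^b L(t,x,u)\dd t$ over the solutions of
$\dot x=\varphi(t,x,u)$ that join $x(a)=A$ to $x(b)=B$ in $\R^n$.
Existence theorems produce minimizers with integrable controls
\cite{Cesari}, whereas the classical maximum principle is proved for
bounded ones \cite{PBGM}. Polynomial Lagrangians already show that the
difference matters \cite{BallMizel}. One therefore looks for conditions
under which optimal controls are bounded and optimal trajectories are
Lipschitzian. We give such conditions for general nonlinear dynamics
without excluding abnormal minimizers.

In the calculus of variations the subject goes back to Tonelli; see
Clarke and Vinter \cite{CV85} and Dal~Maso and Frankowska \cite{DMF}.
Clarke and Vinter also treated linear time-invariant systems
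\cite{CV90}, and Sarychev and Torres treated the non-abnormal
minimizers of control-affine systems \cite{ST}. For arbitrary dynamics,
with continuous data of class $C^1$ in $(t,x)$ and controls in $\R^r$,
Torres obtained the following result.

\begin{theorem}[Torres \cite{Torres}]
\label{t:torres}
Suppose that:
\begin{description}
\item[(coercivity)] $L\ge\theta(|\varphi|)$ for some $\theta$ bounded
below with $\theta(s)/s\to\infty$ as $s\to\infty$, and
$|\varphi(t,x,u)|\to\infty$ as $|u|\to\infty$ for each $(t,x)$;
\item[(growth)] for some constants $c$, $k$ and for $i=1,\dots,n$,
\[
|L_t|,\,|L_x|\le c|L|+k,\qquad |\varphi_t|\le c|\varphi|+k,\qquad
|(\varphi_i)_x|\le c|\varphi_i|+k .
\]
\end{description}
Then every optimal control is either essentially bounded or an abnormal
extremal control.
\end{theorem}

The regularity of abnormal minimizers is left in \cite{Torres} as an
open question. Later work weakened the hypotheses of the maximum
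principle for unbounded controls \cite{Clarke05} and admitted state
constraints \cite{FM}. For systems $\dot x=g(x)u$, Mariconda
\cite{Mariconda} and Bettiol and Mariconda \cite{BM} allow
discontinuous Lagrangians of slow growth. Abnormality is no obstacle
there, because a change of time does not move the end point. For smooth
control-affine systems with strongly convex cost, Agrachev and Lee
\cite{AL} showed that a minimizer is normal unless it has an abnormal
multiplier of finite index. For such systems with a quadratic cost and
a potential, Barilari and Boarotto \cite{BB} obtained smoothness of the
value function on an open dense part of the interior of the attainable
set, following the sub-Riemannian results of \cite{RT,Agrachev}. We
know of no regularity theorem for strictly abnormal minimizers, those
with no normal multiplier, that applies to general nonlinear dynamics.

We replace the absence of abnormal multipliers by a one-sided H\"older
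estimate: moving the end point a distance $\rho$ should lower the cost
by at most $C\rho^\alpha$. Theorem~\ref{t:calm} shows that
$\alpha=1/(1+\beta)$ suffices for boundedness when the dynamics is of
class $C^{1,\beta}$ in $(t,x)$, relative to $1+|\varphi|$. It contains
Theorem~\ref{t:torres} as the case $\beta=0$. For autonomous problems
with free final time, the estimate follows from a controllability
condition at the single point $B$ (Corollary~\ref{c:free}).
Theorem~\ref{t:typical} drops the estimate altogether and bounds the
size of the set of end points where regularity fails.

We work with the time reparameterization used in \cite{Torres}
(Section~\ref{s:form}), but we do not apply the maximum principle to
it. We slow the trajectory down where it is fastest, and cancel the
first order effect on the end point by a correction taken from a fixed
finite dimensional space (Section~\ref{s:time}). The error to be
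cancelled lies in the range of the linearized end point map, so that
map need not be onto. After comparing our hypothesis with
non-abnormality (Section~\ref{s:abn}), we prove the regularity theorems
(Section~\ref{s:main}). Three examples show that strictly abnormal
minimizers are covered, that the exponents are optimal, and that the
almost everywhere statement stops at dimension two
(Section~\ref{s:ex}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Formulation of the Problem and of Its Time Changes}
\label{s:form}

Fix $a<b$, $A\in\R^n$ and a nonempty closed set $U\subset\R^r$. Write
$y=(t,x)\in Y=[a,b]\times\R^n$ and $f=(1,\varphi)$. The following
hypotheses on $L:Y\times U\to\R$ and $\varphi:Y\times U\to\R^n$ hold
throughout.
\begin{description}
\item[(A1)] $L$, $\varphi$ and $\varphi_y$ are continuous, and each
$L(\cdot,u)$ is locally Lipschitzian.
\item[(A2)] The coercivity condition of Theorem~\ref{t:torres} holds on
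$Y\times U$.
\item[(A3)] For each compact $K\subset Y$ there is $c$ such that, on
$K\times U$, one has $|\varphi_y|\le c(1+|\varphi|)$, and
$|L_y|\le c(1+|L|)$ wherever $L_y$ exists.
\end{description}
One further condition, depending on $\beta\in[0,1]$, is assumed only
where stated. For $\beta=0$ it is a consequence of (A3), by
\eqref{e:comp} below.
\begin{description}
\item[(S$_\beta$)] For each compact $K\subset Y$ there is $c$ such
that, for $y,\bar y\in K$ and $u\in U$,
\[
|\varphi_y(y,u)-\varphi_y(\bar y,u)|
\le c\,(1+|\varphi(y,u)|)\,|y-\bar y|^\beta .
\]
\end{description}

A \emph{process} is a pair $\pi=(x,u)$ with
$x\in W_{1,1}([a,b];\R^n)$, $u\in L_1([a,b];U)$, $x(a)=A$ and
$\dot x=\varphi(t,x,u)$ almost everywhere.

\medskip
\noindent\textbf{Problem $\mathbf{(P)}$.} Over all processes,
\[
I[\pi]=\int_a^b L(t,x(t),u(t))\dd t\longrightarrow\min,
\qquad x(b)=B .
\]

The infimum is denoted by $V(B)$, and is $+\infty$ if no process ends
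at $B$. Minimizers are understood to have finite cost. The letter $C$
stands for constants that may change from line to line.

Adding a constant to $L$ shifts all costs by the same amount. By (A2)
we may therefore suppose, when proving statements about $(P)$, that
$L\ge|f|\ge1$. By (A3), $\log L$ and $\log|f|$ are then Lipschitzian on
each compact convex $K\subset Y$, uniformly in $u$. Hence, for
$y,\bar y\in K$ and $u\in U$,
\begin{equation}
\label{e:comp}
\begin{gathered}
|f(y,u)|+|f_y(y,u)|\le C|f(\bar y,u)|,\\
|L(y,u)-L(\bar y,u)|\le C\,L(\bar y,u)\,|y-\bar y| .
\end{gathered}
\end{equation}
In particular $|f(y,u)|\to\infty$ as $|u|\to\infty$, uniformly on $K$.
So a process has an essentially bounded control if and only if its
trajectory is Lipschitzian. We then call the process
\emph{Lipschitzian}.

The distance between two processes is
\[
d(\pi,\tilde\pi)=\|x-\tilde x\|_\infty
+\int_a^b\min\{1,|u-\tilde u|\}\dd t .
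\]

\begin{definition}
\label{d:calm}
Let $0<\alpha\le1$. A minimizer $\tilde\pi$ of $(P)$ is
\emph{$\alpha$-calm} if there is $C$ such that
\[
I[\pi]\ge I[\tilde\pi]-C\,|x(b)-B|^\alpha
\]
for all processes $\pi=(x,u)$ with $d(\pi,\tilde\pi)$ sufficiently
small.
\end{definition}

For $\alpha=1$ this is a local form of Clarke's calmness
\cite{Clarke83}. Lower orders are familiar from the theory of penalty
functions \cite{RY}. The condition gets weaker as $\alpha$ decreases.
It holds for every minimizer if $V(B')\ge V(B)-C|B'-B|^\alpha$ for $B'$
near $B$.

We now describe the time changes. Fix a process
$\tilde\pi=(\tilde x,\tilde u)$ of finite cost, and put
$\tilde y(\tau)=(\tau,\tilde x(\tau))$,
\[
\ell=L(\tilde y,\tilde u),\qquad m=|f(\tilde y,\tilde u)|,\qquad
|w|_m=\int_a^b|w|\,m\dd\tau .
\]
For $w\in L_\infty[a,b]$ with $\|w\|_\infty\le1/2$ and $\int_a^bw=0$,
let $y_w=(t_w,z_w)$ solve
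\begin{equation}
\label{e:aux}
y_w'=(1+w(\tau))\,f(y_w,\tilde u(\tau)),\qquad y_w(a)=(a,A).
\end{equation}
Then $t_w(\tau)=\tau+\int_a^\tau w$ is a bi-Lipschitzian map of $[a,b]$
onto itself, and $y_0=\tilde y$. When $y_w$ exists on $[a,b]$ we set
\[
E(w)=z_w(b),\qquad
J(w)=\int_a^b(1+w)\,L(y_w,\tilde u)\dd\tau .
\]
These are the end point and the cost in the auxiliary problem
$(P_\tau[\tilde u(\cdot)])$ of \cite{Torres}, whose control is $1+w$.

\begin{remark}
\label{r:joint}
In \cite{Torres} the derivative $\varphi_y$ is only said to be
continuous for each fixed $u$. We use its joint continuity twice: for
the uniformity of $\omega$ in Lemma~\ref{l:exp}, which serves only
Theorem~\ref{t:typical}(iii), and in Proposition~\ref{p:normal}. The
second use can be avoided. In the definition of $d$, replace
$|u-\tilde u|$ by the distance between the images under
$u\mapsto(u,\varphi_y(\cdot,u))$, with a metric of locally uniform
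convergence in the second factor. The target is a separable metric
space, so Lusin's theorem still applies, and the proofs are unchanged.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Relation Between Time Changes, End Points and Costs}
\label{s:time}

Let $\Phi(\tau)$ be the transition matrix from $\tau$ to $b$ of
$\zeta'=f_y(\tilde y,\tilde u)\zeta$. The coefficient is integrable by
\eqref{e:comp}, so $\Phi$ and $\Phi^{-1}$ are bounded. Define a linear
map $T:L_\infty\to\R\times\R^n$ by
\[
Tw=\int_a^b\Phi\,f(\tilde y,\tilde u)\,w\dd\tau
=\Bigl(\int_a^bw,\;Dw\Bigr).
\]
The first component has this form because the first row of $f_y$
vanishes. Clearly $|Tw|\le C|w|_m$.

The first lemma expands $J$ and $E$. Its point is that the remainders
are controlled by the weight $m$, while the main term of $J$ carries
the larger weight $\ell$.

\begin{lemma}
\label{l:exp}
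Let $I[\tilde\pi]\le j$. There are $\sigma_0>0$, $C_0\ge1$ and a
nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on
$j$ and the data, with the following property. For $w$ and $\bar w$ in
\[
\mathcal W=\Bigl\{w\in L_\infty:\ \|w\|_\infty\le\tfrac12,\
\textstyle\int_a^bw=0,\ |w|_m\le\sigma_0\Bigr\},
\]
the solution $y_w$ exists on $[a,b]$,
$\|y_w-\tilde y\|_\infty\le C_0|w|_m$, and
\begin{gather}
\Bigl|J(w)-J(0)-\int_a^b\ell w\Bigr|\le C_0|w|_m, \label{e:J}\\
|E(w)-E(\bar w)-D(w-\bar w)|
\le\omega(|w|_m+|\bar w|_m)\,|w-\bar w|_m . \label{e:E}
\end{gather}
Under \textup{(S$_\beta$)} one has $\omega(s)\le Cs^\beta$ for
$0<s\le2\sigma_0$.
\end{lemma}

\begin{proof}
We have $\int m\le\int\ell\le j$, so $|\tilde x-A|\le j$. Let
$K=[a,b]\times\{|x-A|\le j+1\}$. By \eqref{e:comp}, on $K$ the function
$f(\cdot,\tilde u(\tau))$ and its Lipschitz constant are at most
$Cm(\tau)$. Gronwall's inequality gives
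\begin{equation}
\label{e:gron}
\|y_w-y_{\bar w}\|_\infty\le C|w-\bar w|_m
\end{equation}
as long as both solutions stay in $K$. Taking $\bar w=0$ shows that
they do so on all of $[a,b]$ if $\sigma_0$ is small. The left side of
\eqref{e:J} is at most
\[
\tfrac32\int|L(y_w,\tilde u)-L(\tilde y,\tilde u)|
\le C\|y_w-\tilde y\|_\infty\int\ell ,
\]
which proves \eqref{e:J}.

Omit the argument $\tilde u$. The difference $\zeta=y_w-y_{\bar w}$
satisfies $\zeta'=f_y(\tilde y)\zeta+(w-\bar w)f(\tilde y)+\mathcal R$,
where
\begin{align*}
\mathcal R={}&\bigl[f(y_w)-f(y_{\bar w})-f_y(\tilde y)\zeta\bigr]
+w\bigl[f(y_w)-f(y_{\bar w})\bigr]\\
&+(w-\bar w)\bigl[f(y_{\bar w})-f(\tilde y)\bigr].
\end{align*}
Let $\omega_0(s)$ be the supremum, over all processes $\tilde\pi$ of
cost at most $j$, of
\[
\int_a^b\max_{y\in K,\ |y-\tilde y(\tau)|\le s}
|f_y(y,\tilde u)-f_y(\tilde y,\tilde u)|\dd\tau .
\]
With $\sigma=|w|_m+|\bar w|_m$, inequality \eqref{e:gron} yields
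$\int|\mathcal R|\le C(\omega_0(C\sigma)+\sigma)|w-\bar w|_m$.
Variation of constants gives \eqref{e:E} with
$\omega(\sigma)=C(\omega_0(C\sigma)+\sigma)$.

It remains to estimate $\omega_0$. The integrand is at most $Cm$. By
(A2), $\int_{\{m>N\}}m\to0$ as $N\to\infty$, uniformly in $\tilde\pi$.
On $\{m\le N\}$ the control lies in a compact set $U_N$ independent of
$\tilde\pi$, and $f_y$ is uniformly continuous on $K\times U_N$. Hence
$\omega_0(0+)=0$. Under (S$_\beta$) the integrand is at most
$Cms^\beta$.
\end{proof}

Each $w\in\mathcal W$ gives a process of the original system. The first
assertion below is the change of variable of \cite[Section~3]{Torres}.

\begin{lemma}
\label{l:proc}
For $w\in\mathcal W$, the pair
$\pi_w=(z_w\circ t_w^{-1},\tilde u\circ t_w^{-1})$ is a process with
end point $E(w)$ and cost $J(w)$. Moreover $d(\pi_w,\tilde\pi)\to0$ as
$|w|_m\to0$.
\end{lemma}

\begin{proof}
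Substitute $t=t_w(\tau)$, noting that $1/2\le t_w'\le3/2$. This proves
the first assertion. As $|w|_m\to0$ we have $y_w\to\tilde y$ uniformly.
So $t_w^{-1}$ tends uniformly to the identity, and the trajectories
converge uniformly. By Lusin's theorem, $\tilde u$ is uniformly
continuous on a compact set $F$ whose complement has arbitrarily small
measure $\delta$. Both $t$ and $t_w^{-1}(t)$ lie in $F$ outside a set
of measure at most $5\delta/2$. So the controls converge in measure.
\end{proof}

The next lemma shows that an unbounded velocity permits a saving in
cost that is large compared with $|w|_m$ and has no first order effect
on the end point.

\begin{lemma}
\label{l:ker}
Suppose that $\tilde\pi$ is not Lipschitzian, and put
\[
S_N=\{m>N\},\qquad \mu_N=\int_{S_N}m,\qquad
\lambda_N=\int_{S_N}\ell .
\]
Then $0<\mu_N\to0$ and $\lambda_N/\mu_N\to\infty$ as $N\to\infty$. For
all large $N$ there is $w_N\in\mathcal W$ such that, with $C$
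independent of $N$,
\begin{equation}
\label{e:wN}
Tw_N=0,\qquad |w_N|_m\le C\mu_N,\qquad
\int_a^b\ell w_N\le-\lambda_N/5 .
\end{equation}
In particular there is $w_*\in L_\infty$ with
\begin{equation}
\label{e:wstar}
Tw_*=0,\qquad \int_a^b\ell w_*=-1,\qquad C_0|w_*|_m\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
The statements on $\mu_N$ hold because $m$ is integrable and not
essentially bounded. The limit of $\lambda_N/\mu_N$ follows from (A2).

The range of $T$ is finite dimensional, so $T$ has a bounded linear
right inverse $T^+:T(L_\infty)\to L_\infty$. Put
\[
w_N=-\tfrac14\bigl(\mathbf 1_{S_N}-T^+T\mathbf 1_{S_N}\bigr).
\]
Then $Tw_N=0$, and in particular $\int w_N=0$. Since
$\|T^+T\mathbf 1_{S_N}\|_\infty\le C\mu_N$, we get
\[
\|w_N\|_\infty\le\tfrac14+C\mu_N,\qquad |w_N|_m\le C\mu_N,\qquad
\int\ell w_N\le-\tfrac14\lambda_N+C\mu_N .
\]
For large $N$ this gives $w_N\in\mathcal W$ and \eqref{e:wN}. Finally,
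take $w_*=w_N/|\int\ell w_N|$ with $N$ large.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Relation Between Calmness and Abnormal Extremals}
\label{s:abn}

\begin{definition}
A process $(\tilde x,\tilde u)$ is \emph{abnormal} if there is a
nonzero absolutely continuous row vector $\psi(\cdot)$ such that,
almost everywhere,
\[
\dot\psi=-\psi\,\varphi_x(t,\tilde x,\tilde u),\qquad
\psi\,\varphi(t,\tilde x,\tilde u)
=\max_{v\in U}\psi\,\varphi(t,\tilde x,v).
\]
\end{definition}

In the language of Theorem~\ref{t:torres}, $\tilde u$ is then an
abnormal extremal control. That the absence of abnormal multipliers
implies calmness is a classical principle \cite{Clarke83}. We need it
for unbounded controls, so we include a proof. It combines needle
variations with Lyusternik's iteration.

\begin{proposition}
\label{p:normal}
A minimizer $\tilde\pi$ that is not abnormal is $1$-calm.
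\end{proposition}

\begin{proof}
For a process $\pi=(x,u)$, let $\Psi_\pi(t)$ be the transition matrix
from $t$ to $b$ of $\dot\xi=\varphi_x(t,x,u)\xi$. For $v\in U$ put
\[
\Delta_\pi^v(t)=\Psi_\pi(t)
\bigl(\varphi(t,x(t),v)-\varphi(t,x(t),u(t))\bigr).
\]
Consider the vectors $\int_S\Delta_{\tilde\pi}^v$, with $S$ measurable
and $v\in U$. Suppose that a covector $\nu\ne0$ were nonpositive on all
of them. By continuity in $v$ and separability, for almost every $t$ we
would have $\nu\Delta_{\tilde\pi}^v(t)\le0$ for all $v$. Then
$\psi=\nu\Psi_{\tilde\pi}$ would make $\tilde\pi$ abnormal. Hence
finitely many of the vectors, $g_i=\int_{F_i}\Delta_{\tilde\pi}^{v_i}$,
have a convex hull that contains a closed ball of radius $\rho_0>0$
about the origin.

Let $\pi$ be close to $\tilde\pi$, with $I[\pi]\le I[\tilde\pi]+1$, and
put $e=x(b)-B$. Write $-e=\sum\kappa_ig_i$ with $\kappa_i\ge0$ and
$\sum\kappa_i=|e|/\rho_0\le1$. Lyapunov's convexity theorem gives
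disjoint sets $Q_i$ such that $\int_{Q_i}h=\kappa_i\int_a^bh$ when $h$
is any of the functions $1$, $|f(t,x,u)|$,
$\mathbf 1_{F_k}\Delta_\pi^{v_k}$. Let $u^+=v_i$ on $Q_i\cap F_i$, and
$u^+=u$ elsewhere. Then
\[
\int|\varphi(t,x,u^+)-\varphi(t,x,u)|\le C|e|,\qquad
\int L(t,x,u^+)\le I[\pi]+C|e| .
\]
By \eqref{e:comp} and Gronwall's inequality, $u^+$ defines a process
$\pi^+=(x^+,u^+)$, and, with $C$ independent of $\pi$,
\begin{equation}
\label{e:step}
\meas\{u^+\ne u\}+\|x^+-x\|_\infty\le C|e|,\qquad
I[\pi^+]\le I[\pi]+C|e| .
\end{equation}
Variation of constants for $\xi=x^+-x$ gives
\begin{align*}
|x^+(b)-B|\le{}&\sum_i\kappa_i
\Bigl|\int_{F_i}\Delta_\pi^{v_i}-g_i\Bigr|\\
&+C|e|\int_a^b\!\!\int_0^1
|\varphi_x(t,x+s\xi,u^+)-\varphi_x(t,x,u)|\dd s\dd t .
\end{align*}
As $d(\pi,\tilde\pi)\to0$, the functions $\varphi(t,x,u)$,
$\varphi_x(t,x,u)$ and $\varphi_x(t,x+s\xi,u^+)$ tend in measure to
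their values along $\tilde\pi$. They are uniformly integrable, by (A2),
\eqref{e:comp} and the bound on the costs. So they converge in $L_1$,
and $\Psi_\pi\to\Psi_{\tilde\pi}$ uniformly. It follows that
$|x^+(b)-B|\le|e|/2$ whenever $d(\pi,\tilde\pi)$ is less than some
$\delta>0$.

Now let $I[\pi]\le I[\tilde\pi]$, the only case to be considered in
Definition~\ref{d:calm}, and let $d(\pi,\tilde\pi)$ be small enough.
Since $|e|\le d(\pi,\tilde\pi)$ and the error halves each time,
\eqref{e:step} shows that the step $\pi\mapsto\pi^+$ can be repeated
indefinitely. The trajectories converge uniformly. By the
Borel--Cantelli lemma, the sequence of controls is eventually constant
at almost every $t$, and it is dominated by $|u|+\max|v_i|$. By uniform
integrability the limit is a process, and it ends at $B$. By Fatou's
lemma its cost is at most $I[\pi]+2C|e|$. Thus
$I[\tilde\pi]\le I[\pi]+2C|e|$.
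\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Regularity Results}
\label{s:main}

Our first theorem concerns a given minimizer, which may be abnormal.

\begin{theorem}
\label{t:calm}
Assume \textup{(A1)--(A3)} and \textup{(S$_\beta$)}, where
$0\le\beta\le1$. Let $(\tilde x,\tilde u)$ be an $\alpha$-calm
minimizer of $(P)$, and put $\gamma=\alpha(1+\beta)$.
\begin{enumerate}
\item[\textup{(i)}] If $\gamma\ge1$, then $\tilde u$ is essentially
bounded and $\tilde x$ is Lipschitzian.
\item[\textup{(ii)}] If $\gamma<1$ and $L\ge c|\varphi|^p-c'$ with
$c>0$ and $p>1$, then for large $N$
\[
\meas\{t:|\dot{\tilde x}(t)|>N\}\le CN^{-q},\qquad
q=\frac{p-\gamma}{1-\gamma}>p .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition~\ref{p:normal} and Remark~\ref{r:joint}, the case
$\beta=0$, $\alpha=1$ contains Theorem~\ref{t:torres}. For $\beta=1$,
part (i) includes the limiting exponent $\alpha=1/2$, at which a
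minimizer need not have any normal multiplier (Example~\ref{x:one}).
Neither the threshold $\gamma=1$ nor, for $\beta>0$, the exponent $q$
can be improved (Proposition~\ref{p:sharp}).
\end{remark}

When the final time is free, calmness can be checked on the dynamics
near the target, with no knowledge of the minimizer.

\begin{corollary}
\label{c:free}
Let $L$ and $\varphi$ be independent of $t$ and satisfy
\textup{(A1)--(A3)} and \textup{(S$_\beta$)}. Suppose that every $B'$
near $B$ can be steered to $B$ in time at most $C|B'-B|^{1/(1+\beta)}$,
with controls in a fixed bounded subset of $U$. Then every minimizer of
the problem of reaching $B$ with free final time has an essentially
bounded control.
\end{corollary}

Our second theorem uses neither calmness nor (S$_\beta$). Keep $a$, $b$
and $A$ fixed, and let
\[
\Sigma=\{B\in\R^n:\ (P)\text{ has a minimizer that is not
Lipschitzian}\}.
\]

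\begin{theorem}
\label{t:typical}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item[\textup{(i)}] If $n=1$, then $\Sigma$ is empty.
\item[\textup{(ii)}] If $n=2$, then $\Sigma$ has Lebesgue measure zero.
\item[\textup{(iii)}] Let $n$ be arbitrary and $V$ lower
semicontinuous. Then the graph
$\mathcal G=\{(B,V(B)):V(B)<\infty\}\subset\R^{n+1}$ is a Baire space,
and its part over $\Sigma$ is meagre in $\mathcal G$. In particular,
$\Sigma$ is meagre in every open set on which $V$ is finite and
continuous.
\end{enumerate}
\end{theorem}

\begin{remark}
Lower semicontinuity of $V$ is what the usual convexity conditions of
existence theory provide \cite{Cesari}. Part (i) fails for $n=2$
(Proposition~\ref{p:sharp}). For every $n\ge3$, part (ii) fails, and
lower semicontinuity of $V$ does not make $\Sigma$ meagre in $\R^n$
(Proposition~\ref{p:three}).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:calm}]
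Both parts are trivial for a Lipschitzian minimizer, so suppose that it
is not Lipschitzian. Take $w_N$ from Lemma~\ref{l:ker}. For large $N$,
\eqref{e:J}, \eqref{e:E} and \eqref{e:wN} give
\[
J(w_N)\le J(0)-\lambda_N/8,\qquad |E(w_N)-B|\le C\mu_N^{1+\beta}.
\]
By Lemma~\ref{l:proc}, the calmness inequality applies to $\pi_{w_N}$
for large $N$. Therefore
\begin{equation}
\label{e:key}
\lambda_N\le C\mu_N^{\gamma}.
\end{equation}
If $\gamma\ge1$, this contradicts $\mu_N\to0$ and
$\lambda_N/\mu_N\to\infty$, which proves (i). In case (ii) we have
$N^{p-1}\mu_N\le C\lambda_N$ for large $N$. So \eqref{e:key} gives
$\mu_N\le CN^{-(p-1)/(1-\gamma)}$, and
$\meas S_N\le\mu_N/N\le CN^{-q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:free}]
Let $b$ be the final time of the minimizer, which also solves $(P)$ on
$[a,b]$. Continue a process ending at $B'$ by the arc that steers $B'$
to $B$. This arc is short and has bounded controls, so it stays near
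$B$ and costs at most $C|B'-B|^{1/(1+\beta)}$. Hence
$V(B)\le V(B')+C|B'-B|^{1/(1+\beta)}$ for $B'$ near $B$, and
Theorem~\ref{t:calm}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:typical}]
Let $B\in\Sigma$. Choose a non-Lipschitzian minimizer $\tilde\pi$, and
$w_*$ as in \eqref{e:wstar}.

The map $D$ does not vanish on all bounded functions of mean zero.
Otherwise $\Phi f(\tilde y,\tilde u)$ would be constant almost
everywhere, and $m$ would be bounded. Choose $\hat w$ of mean zero with
$|D\hat w|=1$, and orthonormal coordinates in $\R^n$ whose first basis
vector is $D\hat w$. By \eqref{e:E}, the map
\[
F(s,\eps)=E(s\hat w+\eps w_*)-B
\]
differs from $(s,\eps)\mapsto(s,0,\dots,0)$ by a map whose Lipschitz
constant on a disc about the origin tends to zero with the radius. By
the contraction principle, the equation $F_1(s,\eps)=\xi$ has, near the
origin, a continuous solution $s(\xi,\eps)=\xi+o(|\xi|+|\eps|)$. Write
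$F(s(\xi,\eps),\eps)=(\xi,g(\xi,\eps))$. The function $g$, with values
in $\R^{n-1}$, is continuous, and $g(\xi,\eps)=o(|\xi|+|\eps|)$.

By \eqref{e:J} and \eqref{e:wstar}, we have
$J(s\hat w+\eps w_*)\le V(B)+C_1|s|-\eps/2$ for small $|s|$ and small
$\eps\ge0$. So there is $\eps_0>0$ such that
\begin{equation}
\label{e:sheet}
V\bigl(B+(\xi,g(\xi,\eps))\bigr)\le V(B)+2C_1|\xi|-\eps/4
\qquad(|\xi|\le\eps_0,\ 0\le\eps\le\eps_0).
\end{equation}

\smallskip
(i) If $n=1$, there is no component $g$, and \eqref{e:sheet} with
$\xi=0$, $\eps=\eps_0$ is absurd.

\smallskip
(ii) If $n=2$, the same choice shows that $g(0,\eps_0)\ne0$. After a
reflection, $g(0,\eps_0)>0$. Fix $N$. For $|\xi|\le\zeta$ and
$\zeta>0$ small enough, $N\zeta<\eps_0$ and
$g(\xi,N\zeta)<\zeta<g(\xi,\eps_0)$. So $g(\xi,\eps)=\zeta$ for some
$\eps\in[N\zeta,\eps_0]$, and \eqref{e:sheet} gives
$V(B+(\xi,\zeta))\le V(B)+(2C_1-N/4)\zeta$.

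Divide the plane, once and for all, into eight closed sectors of angle
$\pi/4$ with vertex at the origin. The sector $|\xi|\le\zeta$ contains
one of them, say $\mathcal C$. Since $N$ was arbitrary,
\begin{equation}
\label{e:cone}
\frac{V(B+e)-V(B)}{|e|}\longrightarrow-\infty
\qquad\text{as }e\to0,\ e\in\mathcal C\setminus\{0\}.
\end{equation}
Consequently $\Sigma$ is a countable union of sets $S$ of the following
kind. For one sector $\mathcal C$ and one integer $j$, the diameter of
$S$ is at most $1/j$, and each $B\in S$ satisfies \eqref{e:cone},
$V(B)\le j$, and $V(B+e)\le V(B)$ for $e\in\mathcal C$, $|e|\le1/j$.
For such a set define
\[
W(z)=\inf\bigl(\{j\}\cup\{V(B):B\in S,\ z-B\in\mathcal C\}\bigr).
\]
This function is bounded, equals $V$ on $S$, and satisfies
$W(z+e)\le W(z)$ for $e\in\mathcal C$. A real function on $\R^2$ that
is nonincreasing in each coordinate is differentiable almost everywhere
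\cite{CC}. After a linear change of variables this applies to $W$.

If $S$ had positive outer measure, it would contain a point $B$ of
outer density one at which $W$ is differentiable. There would be points
$B'\in S\cap(B+\mathcal C)$, distinct from $B$ and tending to $B$.
Along them $V(B')-V(B)=W(B')-W(B)=O(|B'-B|)$, contrary to
\eqref{e:cone}.

\smallskip
(iii) The epigraph of $V$ is closed, and $\mathcal G$ is obtained from
it by removing its upward translates by $1/i$, $i\ge1$. So $\mathcal G$
is a $G_\delta$ subset of $\R^{n+1}$, hence a Baire space.

Let $\omega_j$ be the function of Lemma~\ref{l:exp} for the bound $j$.
Let $\mathcal G_{ij}$ consist of the points $(B,V(B))\in\mathcal G$
such that for every $\eps\in(0,1/i]$ some $B'$ satisfies
\[
|B'-B|\le\eps\,\omega_j(\eps),\qquad V(B')\le V(B)-\eps/2 .
\]
Every point of $\mathcal G$ over $\Sigma$ lies in some
$\mathcal G_{ij}$: take $j\ge V(B)$ and $B'=E(\eps w_*)$, and use
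\eqref{e:J}, \eqref{e:E} and \eqref{e:wstar}. We show that
$\mathcal G_{ij}$ is nowhere dense.

Given $(B,V(B))\in\mathcal G$ and $\kappa>0$, let $B_\kappa$ minimize
$V+\kappa|\cdot-B|$ over $\R^n$. It exists because $V$ is nonnegative
and lower semicontinuous. We have $V(B_\kappa)+\kappa|B_\kappa-B|\le V(B)$,
so lower semicontinuity gives $(B_\kappa,V(B_\kappa))\to(B,V(B))$ as
$\kappa\to\infty$. Also
$V(z)\ge V(B_\kappa)-\kappa|z-B_\kappa|$ for every $z$. If
$(\bar B,V(\bar B))\in\mathcal G_{ij}$ and $0<\eps\le1/i$, it follows
that
\[
V(\bar B)-\eps/2\ge
V(B_\kappa)-\kappa|\bar B-B_\kappa|-\kappa\eps\,\omega_j(\eps).
\]
If $(B_\kappa,V(B_\kappa))$ were in the closure of $\mathcal G_{ij}$,
we would obtain $\kappa\,\omega_j(\eps)\ge1/2$ for all such $\eps$,
which is false. So the complement of that closure is dense in
$\mathcal G$.

For the last assertion, the part of $\mathcal G$ over an open set on
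which $V$ is finite and continuous is open in $\mathcal G$, and it
projects homeomorphically onto that set.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Three Examples}
\label{s:ex}

We begin with a system to which Corollary~\ref{c:free} applies, and
which has a minimizer that Theorem~\ref{t:torres} does not cover.

\begin{example}
\label{x:one}
Let $h$ be a bounded smooth function with $h(s)=s$ for $|s|\le2$.
Consider
\[
\dot x_1=h(x_2),\qquad \dot x_2=\cos u_1,\qquad \dot x_3=u_2,
\qquad U=[-\pi,\pi]\times\R,
\]
with $a=0$, $B=0$ and free final time. Near the origin the first two
equations form the double integrator with acceleration in $[-1,1]$. So
a nearby point $B'$ can be steered to $0$ in time $O(|B'|^{1/2})$ with
$|u_2|\le1$. By Corollary~\ref{c:free} with $\beta=1$, all minimizers
are Lipschitzian, for every $A$ and every autonomous $L$ such that
(A1)--(A3) hold.

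Now take $A=(1/2,-1,0)$ and
\[
L=1+\tfrac12\sin x_2\,\sin u_1+u_2^2 .
\]
The control $u=0$ reaches the origin at time $1$ with cost $1$. We
claim that it is optimal. Since $L\ge1/2$, it is enough to consider
competitors with final time $b\le2$. For these $|x_2(t)|\le b-t$. With
$k=1-\cos u_1\ge0$, the end conditions read
\[
\int_0^bk=b-1,\qquad \int_0^b(b-t)k=\tfrac12(b-1)^2 .
\]
In particular $b\ge1$. As $\sin^2u_1\le2k$, the Cauchy--Schwarz
inequality gives
\[
\int_0^b|\sin x_2\sin u_1|\le\int_0^b(b-t)\sqrt{2k}
\le\frac{b(b-1)}{\sqrt2}\le\sqrt2\,(b-1).
\]
The cost is thus at least $b-(b-1)/\sqrt2\ge1$, as claimed. Along this
minimizer the derivative of the Hamiltonian $\psi_0L+\psi\varphi$ in
$u_1$ is $\frac12\psi_0\sin(t-1)$. The maximality condition forces
$\psi_0=0$, so the minimizer is strictly abnormal.
\end{example}

The second example shows that the exponents in Theorem~\ref{t:calm} are
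optimal.

\begin{proposition}
\label{p:sharp}
Let $0<\beta\le1$ and $p>1$. For each of the following statements there
is a problem with $n=2$ and $r=1$, satisfying \textup{(A1)--(A3)},
\textup{(S$_\beta$)} and $L\ge c|\varphi|^p-c'$, whose unique minimizer
$\tilde\pi$ is not Lipschitzian and has the stated property.
\begin{enumerate}
\item[\textup{(i)}] For a prescribed function $h$ with $h(0+)=+\infty$,
every process with $\rho=|x(b)-B|>0$ small satisfies
$I[\pi]\ge I[\tilde\pi]-h(\rho)\rho^{1/(1+\beta)}$.
\item[\textup{(ii)}] For a prescribed $\alpha\in(0,1/(1+\beta))$, the
minimizer is $\alpha$-calm and $\dot{\tilde x}\notin L_{q'}$ for every
$q'>q$, with $q$ as in Theorem~\ref{t:calm}.
\end{enumerate}
If $\beta=1$, the data can be taken of class $C^\infty$, with $U=\R$.
\end{proposition}

Letting $\beta$ be small, one sees that for $\beta=0$, too, no exponent
$\alpha<1$ suffices for boundedness.

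\begin{proof}
We shall choose sequences $0=M_0<M_1=1<M_2<\cdots\to\infty$ and
$1=\delta_0>\delta_1>\cdots>0$ such that, with
$G_k=\delta_kM_{k+1}^p$,
\begin{equation}
\label{e:half}
\delta_k\le\delta_{k-1}/2,\qquad G_k\le G_{k-1}/2\qquad(k\ge1).
\end{equation}
Let $g$ and $\Lambda$ be affine on each $[M_k,M_{k+1}]$, with
$g(M_k)=\delta_k$ and $\Lambda(M_k)=M_k^p$. Then $g$ is a decreasing
bijection of $U=[0,\infty)$ onto $(0,1]$, and $\Lambda$ is convex with
$\Lambda(u)\ge u^p$. Put $\tilde u=g^{-1}$ and consider
\begin{gather*}
\int_0^1\Lambda(u)\dd t\longrightarrow\min,\qquad
\dot x_1=u,\qquad \dot x_2=|t-g(u)|^{1+\beta},\\
A=0,\qquad B=\Bigl(\int_0^1\tilde u,\;0\Bigr).
\end{gather*}
The hypotheses on the data hold. The control $\tilde u$ is unbounded,
has cost at most $\sum G_k<\infty$, and is the only one that reaches
$B$.

Let $\pi$ be a process with $\rho=|x(1)-B|\in(0,1]$, and put
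$s=\rho^{1/(1+\beta)}$. Then $|\int(u-\tilde u)|\le s$, and
$\int|g(u)-g(\tilde u)|\le s$ by Jensen's inequality. Fix $k\ge1$, and
let $c_k\le pM_{k+1}^{p-1}$ be the slope of $\Lambda$ on
$[M_k,M_{k+1}]$. Put
\[
R_k(u)=\Lambda(\min\{u,M_k\})-c_k\min\{u,M_k\},\qquad
\Lambda_k(u)=c_ku+R_k(u).
\]
Then $0\le\Lambda_k\le\Lambda$, and $\Lambda_k=\Lambda$ on
$[0,M_{k+1}]$. Hence
$\int(\Lambda-\Lambda_k)(\tilde u)\le\sum_{i>k}G_i\le2G_{k+1}$. On
$[0,M_k]$ we have $|R_k'|\le c_k$ and $|g'|\ge\delta_{k-1}/(2M_k)$,
while $R_k$ is constant beyond $M_k$. So
\[
|R_k(u)-R_k(\tilde u)|\le\frac{2c_kM_k}{\delta_{k-1}}\,
|g(u)-g(\tilde u)| .
\]
With $K_k=p(1+2M_k/\delta_{k-1})$ we conclude that
\begin{equation}
\label{e:gain}
I[\tilde\pi]-I[\pi]\le2G_{k+1}+K_kM_{k+1}^{p-1}s
\qquad\text{for every }k\ge1 .
\end{equation}
Note that $K_k$ depends on neither $\delta_k$ nor $M_{k+1}$.

(i) Take $M_k=k$. Choose $\delta_k$ inductively so small that
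\eqref{e:half} holds and $h(\rho)\ge2+K_kM_{k+1}^{p-1}$ for
$0<\rho\le G_k^{1+\beta}$. For small $s$, apply \eqref{e:gain} with the
$k$ for which $G_{k+1}<s\le G_k$.

(ii) Let $\gamma=\alpha(1+\beta)$. Given $M_k$ and $\delta_{k-1}$, put
\[
\delta_k=K_k^{-\gamma/(1-\gamma)}M_{k+1}^{-q},\qquad\text{so that}\quad
G_k=\bigl(K_kM_{k+1}^{p-1}\bigr)^{-\gamma/(1-\gamma)},
\]
where $M_{k+1}\ge K_k^k$ is so large that \eqref{e:half} holds. If
$G_{k+1}<s^\gamma\le G_k$, the right side of \eqref{e:gain} is at most
$3s^\gamma=3\rho^\alpha$. So $\tilde\pi$ is $\alpha$-calm. On the other
hand, $\tilde u\ge M_{k+1}/2$ on an interval of length at least
$\delta_k/4$, and $\delta_kM_{k+1}^{q'}\to\infty$ for $q'>q$.

Finally let $\beta=1$. Substitute $u=\sigma(v)$, $v\in\R$, where
$\sigma$ is smooth, even, strictly increasing on $[0,\infty)$, fixes
each $M_k$, and has all derivatives zero there. The data become smooth,
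and the estimates are unchanged. The optimal control, now unique up to
its sign, is integrable because $\sum\delta_kM_{k+1}<\infty$. To remove
the ambiguity of sign, add to $\dot x_2$ a bounded smooth function of
$v$ that is positive for $v<0$ and zero for $v\ge0$. This preserves all
the estimates.
\end{proof}

The third example shows that the restriction $n=2$ in
Theorem~\ref{t:typical}(ii) is needed. It uses an algebraic curve with
infinite slope, as in Mani\`a's example \cite{Mania}. It also uses
Kupka's way of filling a set of positive measure by infinitely many
discrete choices \cite{Kupka}, which Lerario, Rizzi and Tiberio
\cite{LRT} realized in an end point map. We add a switch that disables
all but finitely many of the choices once a trajectory has left the
curve.

\begin{proposition}
\label{p:three}
For each $n\ge3$ there are $C^\infty$ data satisfying
\textup{(A1)--(A3)} and \textup{(S$_1$)}, with $U=\R^r$ and $V$ lower
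semicontinuous, and a nonempty open set $\Omega\subset\R^n$, with the
following property. For all $B\in\Omega$ outside a meagre null set,
$(P)$ has a minimizer and none of its minimizers is Lipschitzian.
\end{proposition}

\begin{proof}
It suffices to treat $n=3$, since one can add independent equations
$\dot x_i=u_i$ with costs $u_i^2$. Take $[a,b]=[0,3]$, $A=0$, $U=\R$,
and write $z=(x_2,x_3)$.

\smallskip
\emph{The data.} Let $\Lambda$ be smooth, even and convex, with
$\Lambda=0$ on $[-1,1]$ and $\Lambda''=1$ for large $|u|$. Fix
$c_1\in(0,1]$ with $\Lambda(u)+1\ge c_1|u|$. Put $\bar x(t)=t^{2/3}$
and $I_0=\int_0^{1/2}\Lambda(\dot{\bar x})<\infty$. Note that
$\dot{\bar x}<1$ for $t\ge1/2$. Choose $R$ such that $x_1(0)=0$ and
$\int_0^{1/2}\Lambda(\dot x_1)\le I_0$ imply $|x_1|\le R$ on $[0,1/2]$.
Let $e_0,\dots,e_3$ be the vertices of $[0,1]^2$, and fix smooth
functions as follows:
\begin{itemize}
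\item $\kappa(t,x_1)\ge0$ has compact support in $\{t<1\}$ and equals
$1$ on $[0,1/2]\times[-R,R]$;
\item $\Pi:\R\to[0,1]^2$ has compact support and equals $e_i$ on
$[5i-2,5i+2]$, $i=0,\dots,3$;
\item $Q:\R\to[0,1]$ vanishes on $\{0,5,10,15\}$ and equals $1$ at
distance at least $1$ from this set;
\item $\chi:\R\to[0,1]$ equals $1$ on $(-\infty,2]$ and $0$ on
$[3,\infty)$;
\item $\phi\ge0$ is supported in $[-1,1]$ and has integral $1$, and
$\phi_1\ge0$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.
\end{itemize}
Put
\[
a_k=k^{-3},\quad r_k=2^{-k^{1/2}},\quad p_k=2^{-k^{1/3}},\quad
s_k=\frac{t-1-1/k}{a_k},\quad \xi_k=\frac{x_1-1}{a_k}.
\]
Take $k_0$ so large that the time intervals $|s_k|\le20$, $k\ge k_0$,
are disjoint and lie in $(1,2)$, and that $3r_{k_0}\le1$. One more
lower bound on $k_0$ is imposed below. The problem is given by
$\dot x_1=u$ and
\begin{align*}
\dot z&=\bigl(\kappa(t,x_1)(x_1^3-t^2)^2,\,0\bigr)
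+\sum_{k\ge k_0}\frac{2^{-k}}{a_k}\,\phi(s_k)\,\chi(x_2/r_k)\,
\Pi(\xi_k),\\
L&=\Lambda(u)+\sum_{k\ge k_0}p_k\,\phi_1(s_k)\,Q(\xi_k).
\end{align*}
For every $i$, both $\sum2^{-k}(a_kr_k)^{-i}$ and $\sum p_ka_k^{-i}$
converge. So the two series define smooth functions, bounded together
with each of their derivatives, and (A1)--(A3) and (S$_1$) hold. Bounds
on the cost bound $u$ in $L_2$, weak convergence of $u$ gives uniform
convergence of $x$, and $\Lambda$ is convex. Hence $V$ is lower
semicontinuous.

\smallskip
\emph{Processes of cost $I_0$.} Choose any digits
$i_k\in\{0,1,2,3\}$. Let $x_1=\bar x$ on $[0,1]$, so that $z(1)=0$. On
$[1,2]$ keep $x_1=1$ outside the intervals $|s_k|\le20$. In the $k$th
interval, move with $|u|\le1$ to $\xi_k=5i_k$, stay there while
$|s_k|\le2$, and return. This costs nothing. Intervals with larger
index come earlier, so in the $k$th one $x_2\le2^{1-k}\le2r_k$ and
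$\chi(x_2/r_k)=1$. Therefore $z(2)=\sum_{k\ge k_0}2^{-k}e_{i_k}$. On
$[2,3]$ we can move $x_1$ to any point of $[0,2]$ at no cost. So every
point of
\[
\Omega=(0,2)\times(0,2^{1-k_0})^2
\]
is reached with cost $I_0$.

\smallskip
\emph{The saving from leaving the curve.} Consider any process of cost
at most $I_0$, and let $\eta=x_2(1)$. Then
$\int_0^{1/2}(x_1^3-t^2)^2\le\eta$. If $\eta=0$, then $x_1=\bar x$ on
$[0,1/2]$, so the cost equals $I_0$ and the process is not
Lipschitzian.

Suppose that $0<\eta\le1$, and put $\sigma=\eta^{1/6}/4$. Let
$\vartheta$ be continuous, equal to $0$ for $t\le\sigma$ and to $1$ for
$t\ge2\sigma$, and affine in between. The function
$\psi=\vartheta\Lambda'(\dot{\bar x})$ vanishes at $\sigma$ and at
$1/2$, and $|\dot\psi|\le C\sigma^{-4/3}$. Also
$|x_1^3-t^2|\ge\frac34t^{4/3}|x_1-\bar x|$. Convexity and an
integration by parts give
\begin{align*}
\int_0^{1/2}\Lambda(\dot x_1)
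&\ge\int_0^{1/2}\vartheta\Lambda(\dot{\bar x})
-\int_\sigma^{1/2}\dot\psi\,(x_1-\bar x)\\
&\ge I_0-C\sigma^{1/3}-C\sigma^{-8/3}\eta^{1/2}
\ge I_0-C_2\eta^{1/18},
\end{align*}
where $C_2$ does not depend on $k_0$. So the process pays at most
$C_2\eta^{1/18}$ on $[1,3]$. We require of $k_0$ that
\begin{equation}
\label{e:k0}
C_2(3r_k)^{1/18}<c_1a_kp_k\qquad(k\ge k_0).
\end{equation}

\smallskip
\emph{End points of the processes that leave the curve.} Let the cost
be at most $I_0$ and $\eta>0$. Since $x_2$ is nondecreasing, the terms
of $\dot z$ with $3r_k\le\eta$ vanish along the process. Let $k$ be one
of the finitely many other indices. Then $\eta<3r_k\le1$, and by
\eqref{e:k0} the process pays less than $c_1a_kp_k$ while $|s_k|\le1$.

At some moment of that interval $|\xi_k-5i|<1$ for some digit $i$, for
otherwise the process pays at least $2a_kp_k$. If $|\xi_k-5i|>2$ at
another moment, then $x_1$ crosses a segment of length $a_k$ on which
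$Q(\xi_k)=1$. There $L\ge\Lambda(u)+p_k\ge c_1p_k|u|$, so the crossing
costs at least $c_1a_kp_k$, which is impossible. Thus $\Pi(\xi_k)$
equals one vertex $e_{i_k}$ throughout $|s_k|\le1$.

It follows that on $[1,3]$ the function $z$ solves
\[
\dot z=\sum_{k_0\le k<k_1}\frac{2^{-k}}{a_k}\,\phi(s_k)\,
\chi(x_2/r_k)\,e_{i_k},\qquad z(1)=(\eta,0),
\]
for some finite, possibly empty, list of digits. For each list, the
value at time $3$ of the solution of this equation is a smooth function
of $\eta$. So $z(3)$ belongs to a fixed countable union $Z\subset\R^2$
of smooth images of $\R$. The set $Z$ is null and $\sigma$-compact,
hence meagre.

If $B\in\Omega\setminus(\R\times Z)$, every process that ends at $B$
with cost at most $I_0$ has $\eta=0$. So $V(B)=I_0$, this value is
attained, and every minimizer has $x_1=t^{2/3}$ on $[0,1/2]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

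\section{Final Remarks}

Under coercivity and the Tonelli--Morrey conditions, an abnormal
minimizer can have an unbounded control, but only if the optimal cost
falls steeply near its end point. Under (S$_1$) the fall is not bounded
by any multiple of the square root of the displacement, and no stronger
rate holds in general. Without (S$_\beta$), the same variations show
that irregular minimizers do not exist for one state variable and reach
only a null set for two. With three, they can reach almost every point
of an open set.

Some questions remain. The examples of Proposition~\ref{p:sharp} are
nonlinear in the control, so they do not determine the best exponent
for narrower classes of systems. Our proof of Theorem~\ref{t:calm}
gives no bound on $\|\tilde u\|_\infty$ in terms of the data alone,
because the right inverse $T^+$ depends on the minimizer. Finally, when
$n\ge3$ and $V$ is finite and continuous, $\Sigma$ is meagre, but we do
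not know whether it must be null.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{Agrachev} A.~A. Agrachev.
Any sub-Riemannian metric has points of smoothness.
\emph{Dokl. Math.}, 79:45--47, 2009.

\bibitem{AL} A.~Agrachev and P.~Lee.
Optimal transportation under nonholonomic constraints.
\emph{Trans. Amer. Math. Soc.}, 361:6019--6047, 2009.

\bibitem{BallMizel} J.~M. Ball and V.~J. Mizel.
One-dimensional variational problems whose minimizers do not satisfy
the Euler--Lagrange equation.
\emph{Arch. Rational Mech. Anal.}, 90:325--388, 1985.

\bibitem{BB} D.~Barilari and F.~Boarotto.
On the set of points of smoothness for the value function of affine
optimal control problems. arXiv:1610.07556.

\bibitem{BM} P.~Bettiol and C.~Mariconda.
Uniform boundedness for the optimal controls of a discontinuous,
non-convex Bolza problem. arXiv:2201.06158.

\bibitem{Cesari} L.~Cesari.
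\emph{Optimization---Theory and Applications}. Springer, 1983.

\bibitem{CC} Y.~Chabrillac and J.-P. Crouzeix.
Continuity and differentiability properties of monotone real functions
of several real variables.
\emph{Math. Programming Stud.}, 30:1--16, 1987.

\bibitem{Clarke83} F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{Clarke05} F.~H. Clarke.
Necessary conditions in dynamic optimization.
\emph{Mem. Amer. Math. Soc.}, 173(816), 2005.

\bibitem{CV85} F.~H. Clarke and R.~B. Vinter.
Regularity properties of solutions to the basic problem in the calculus
of variations. \emph{Trans. Amer. Math. Soc.}, 289:73--98, 1985.

\bibitem{CV90} F.~H. Clarke and R.~B. Vinter.
Regularity properties of optimal controls.
\emph{SIAM J. Control Optim.}, 28:980--997, 1990.

\bibitem{DMF} G.~Dal~Maso and H.~Frankowska.
Autonomous integral functionals with discontinuous nonconvex
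integrands: Lipschitz regularity of minimizers, DuBois-Reymond
necessary conditions, and Hamilton--Jacobi equations.
\emph{Appl. Math. Optim.}, 48:39--66, 2003.

\bibitem{FM} H.~Frankowska and E.~M. Marchini.
Lipschitzianity of optimal trajectories for the Bolza optimal control
problem. \emph{Calc. Var. Partial Differential Equations},
27:467--492, 2006.

\bibitem{Kupka} I.~Kupka.
Counterexample to the Morse--Sard theorem in the case of
infinite-dimensional manifolds.
\emph{Proc. Amer. Math. Soc.}, 16:954--957, 1965.

\bibitem{LRT} A.~Lerario, L.~Rizzi, and D.~Tiberio.
A sub-Riemannian endpoint map with no regular values.
arXiv:2609.05991.

\bibitem{Mania} B.~Mani\`a.
Sopra un esempio di Lavrentieff.
\emph{Boll. Un. Mat. Ital.}, 13:147--153, 1934.

\bibitem{Mariconda} C.~Mariconda.
Equi-Lipschitz minimizing trajectories for non coercive, discontinuous,
non convex Bolza controlled-linear optimal control problems.
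\emph{Trans. Amer. Math. Soc. Ser. B}, 8:899--947, 2021.

\bibitem{PBGM} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze,
and E.~F. Mishchenko.
\emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{RT} L.~Rifford and E.~Tr\'elat.
Morse--Sard type results in sub-Riemannian geometry.
\emph{Math. Ann.}, 332:145--159, 2005.

\bibitem{RY} A.~Rubinov and X.~Yang.
\emph{Lagrange-type Functions in Constrained Non-Convex Optimization}.
Kluwer, 2003.

\bibitem{ST} A.~V. Sarychev and D.~F.~M. Torres.
Lipschitzian regularity of minimizers for optimal control problems with
control-affine dynamics. \emph{Appl. Math. Optim.}, 41:237--254, 2000.

\bibitem{Torres} D.~F.~M. Torres.
Lipschitzian regularity of the minimizing trajectories for nonlinear
optimal control problems.
\emph{Math. Control Signals Systems}, 16:158--174, 2003.
arXiv:math/0212103.

\end{thebibliography}

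\end{document}
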